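\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\Rat}{\mathscr{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{\bf Extremal bodies for the reverse Maclaurin inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maclaurin's inequality states that the symmetric means
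\[
S_{k,p}(x)=\Bigl(\tbinom nk^{-1}\sum_{i_1<\dots<i_k}|x_{i_1}|^p\cdots|x_{i_k}|^p\Bigr)^{1/(kp)}
\]
decrease in $k$. Fr\"uhwirth, Juhos and Prochno showed that it can be reversed, up to a constant, on most of an $\ell_p^n$-ball. We determine how much better or worse the reversal can be on an arbitrary $1$-symmetric convex body, that is, one invariant under sign changes and permutations of the coordinates. For all $1\le k_1<k_2\le n$, $p>0$ and $c\in(0,1)$, the proportion of such a body on which $S_{k_2,p}\ge c\,S_{k_1,p}$ is at least that of the cross-polytope and at most that of the cube, with equality only for their dilates. Among the $1$-symmetric bodies that are $q$-convex with constant one, the $\ell_q^n$-ball is the unique minimizer up to dilation. Hence the known reverse inequalities on $\ell_q^n$-balls extend to this class, and their sharp constants cannot be improved there. Examples show that the Gaussian limit laws do not extend, and that isotropy cannot replace permutation invariance. For singular values of real or complex square matrices, we show that the nuclear norm ball is a minimizer among the unit balls of unitarily invariant norms.
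\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

An inequality may be far from an equality at some points and still be reversible, up to a moderate constant, at most points. The chain of Maclaurin's inequalities is an example. For $x\in\R^n$ with non-zero coordinates, $p\in(0,\infty)$ and $1\le k_1<k_2\le n$, put
\[
S_{k,p}(x):=\Bigl(\tbinom nk^{-1}e_k(|x_1|^p,\dots,|x_n|^p)\Bigr)^{1/(kp)},\qquad
\Rat_{k_1,k_2,p}(x):=\frac{S_{k_2,p}(x)}{S_{k_1,p}(x)},
\]
where $e_k$ is the $k$th elementary symmetric polynomial. Maclaurin's inequality says that the \emph{Maclaurin ratio} $\Rat_{k_1,k_2,p}$ is at most $1$. The case $k_1=1$, $k_2=n$ is the AM--GM inequality.

Gluskin and Milman \cite{GM} proved that a uniform point of the Euclidean sphere satisfies
\begin{equation}\label{eq:GM}
\prb[\Rat_{1,n,2}\ge t]\ge 1-(1.6\sqrt t)^n,\qquad t>0,
\end{equation}
and Aldaz \cite{Aldaz} found the constant at which this ratio concentrates. Kabluchko, Prochno and Vysotsky \cite{KPV} obtained a central limit theorem and a large deviations principle for $\Rat_{1,n,p}$ on the unit ball $\B_p^n$ of $\ell_p^n$. Fr\"uhwirth, Juhos and Prochno \cite{FJP} then treated the Maclaurin ratio. For a uniform point of $\B_p^n$, $p\in[1,\infty)$, and fixed $k$ and $k_1<k_2$, their Theorems A and C state that
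\begin{equation}\label{eq:FJP}
\sqrt n\bigl(\ee^{-m_p}\Rat_{k,n,p}-1\bigr)\xrightarrow{\ \mathrm d\ }\mathcal N(0,s_p^2),\qquad
\sqrt n\Bigl(\frac{np}{k_2-k_1}(\Rat_{k_1,k_2,p}-1)+\frac p2\Bigr)\xrightarrow{\ \mathrm d\ }\mathcal N(0,\rho_p^2),
\end{equation}
with explicit constants $m_p<0$ and $s_p,\rho_p>0$. They also proved a moderate deviations principle for $\Rat_{k,n,p}$.

These results rest on the representation of a random direction in $\B_p^n$ by independent random variables. It is natural to ask what happens on other bodies: how much can be gained by replacing $\B_p^n$, and how much can be lost? Some normalization is needed, since stretching one coordinate drives $\Rat_{1,k,p}$ to zero. The natural class consists of the bodies that have the symmetries of the ratio itself. For this class we answer both questions exactly, in each dimension and at each level of the ratio.

The method is to compare the quotients of consecutive order statistics. For independent samples this is the classical star order of reliability theory \cite{BP}, and its effect on ratios of power means goes back to Marshall, Olkin and Proschan \cite{MOP}. That theory compares one $\ell_q^n$-ball with another, but it does not apply to a general body. For dependent samples, the closest work known to us is that of Nappo and Spizzichino \cite{NS}, who order the total time on test statistics under Schur-concave densities. Unbiasedness theorems for tests of homogeneity, such as \cite{CS}, are comparisons of a similar kind for particular densities. We have to go beyond the majorization order, because $\Rat_{k_1,k_2,p}$ is in general not Schur-concave.

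\subsection{Main results---sharp bounds for the Maclaurin ratio}

A convex body $K\subset\R^n$ is \emph{unconditional} if it is invariant under sign changes of the coordinates, and \emph{$1$-symmetric} if it is also invariant under their permutations. Its norm is written $\|\cdot\|_K$. For $q\in[1,\infty)$ we call such a body \emph{$q$-convex} (\emph{$q$-concave}) if
\[
y\mapsto\|(y_1^{1/q},\dots,y_n^{1/q})\|_K^q
\]
is convex (concave) on $[0,\infty)^n$. These are the usual Banach lattice notions with constant one. Every unconditional body is $1$-convex, and by convention it is $\infty$-concave. We write $X_K$ for a uniform random point of $K$, and $X_q$ for a uniform random point of $\B_q^n$.

\begin{ass}\label{ass}
Let $n\ge2$, $q\in[1,\infty)$ and $r\in[q,\infty]$, and let $K\subset\R^n$ be a $1$-symmetric convex body that is $q$-convex and $r$-concave.
\end{ass}

Every $1$-symmetric convex body satisfies Assumption~\ref{ass} with $q=1$ and $r=\infty$.

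\subsubsection{The extremal bodies}

Let $x_1^*\ge\dots\ge x_n^*>0$ be the ordered absolute values of the coordinates of $x$, and define
\[
\tau(x):=\Bigl(\log\frac{x^*_{j+1}}{x^*_j}\Bigr)_{j=1}^{n-1}\in(-\infty,0]^{n-1}.
\]
Inequalities between vectors are meant coordinatewise.

\begin{thmalpha}\label{thm:A}
Under Assumption~\ref{ass}, the points $X_q$, $X_K$ and $X_r$ can be realized on one probability space so that $\tau(X_q)\le\tau(X_K)\le\tau(X_r)$ almost surely. In this coupling, almost surely,
\[
\Rat_{k_1,k_2,p}(X_q)\le\Rat_{k_1,k_2,p}(X_K)\le\Rat_{k_1,k_2,p}(X_r)
\qquad\text{for all }1\le k_1<k_2\le n\text{ and }p>0.
\]
The comparison of $X_K$ with $X_\infty$ holds for every unconditional convex body $K$.
\end{thmalpha}

The main step in the proof is a correlation inequality for the Dirichlet distribution (Proposition~\ref{prop:corr}). It has a strict form, which shows that a single probability identifies the extremal body.

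\begin{thmalpha}\label{thm:B}
Let Assumption~\ref{ass} hold, and let $1\le k_1<k_2\le n$, $p>0$ and $c\in(0,1)$. Then
\[
\prb[\Rat_{k_1,k_2,p}(X_q)\ge c]\le\prb[\Rat_{k_1,k_2,p}(X_K)\ge c]\le\prb[\Rat_{k_1,k_2,p}(X_r)\ge c].
\]
The first inequality is strict unless $K$ is a dilate of $\B_q^n$, and the second is strict unless $K$ is a dilate of $\B_r^n$. For $r=\infty$, the second inequality and its equality case hold for every unconditional convex body.
\end{thmalpha}

\begin{rem}
The case $q=p$ shows that the setting of \cite{KPV,FJP} is the worst one among all $1$-symmetric $p$-convex bodies. Every bound on the lower tail of the Maclaurin ratio on $\B_p^n$ therefore holds for all such bodies. For instance, \eqref{eq:GM} holds on every $1$-symmetric $2$-convex body. Likewise, by \cite[Theorem D]{FJP}, $1$-symmetric $p$-convex bodies $K_n\subset\R^n$ satisfy
\[
\limsup_{n\to\infty}\frac1{b_n^2}\log\prb\Bigl[\Rat_{k,n,p}(X_{K_n})<\ee^{m_p}\Bigl(1-\frac{tb_n}{\sqrt n}\Bigr)\Bigr]\le-\frac{t^2}{2s_p^2}
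\]
for fixed $k$ and $t>0$, whenever $b_n\to\infty$ and $b_n/\sqrt n\to0$. Equality holds for $K_n=\B_p^n$.
\end{rem}

We next give the resulting range of reversal constants. Let $\xi_q>0$ have density proportional to $\ee^{-x^q/q}$, let $\xi_\infty$ be uniform on $[0,1]$, and put
\[
c_{p,q}:=\frac{\exp(\E\log\xi_q)}{(\E\xi_q^p)^{1/p}},\qquad v_{p,q}:=\frac{\V[\xi_q^p]}{2p\,(\E\xi_q^p)^2}.
\]
The constants in \eqref{eq:FJP} are $c_{p,p}=\ee^{m_p}$ and $v_{p,p}=\frac12$. With Euler's constant $\gamma$, the extreme values are
\[
c_{p,1}=\frac{\ee^{-\gamma}}{\Gamma(1+p)^{1/p}},\quad c_{p,\infty}=\frac{(1+p)^{1/p}}{\ee},\quad
v_{p,1}=\frac1{2p}\Bigl(\frac{\Gamma(1+2p)}{\Gamma(1+p)^2}-1\Bigr),\quad v_{p,\infty}=\frac p{4p+2}.
\]

\begin{cor}\label{cor:const}
Fix $q$ and $r$, and for each $n\ge2$ let $K_n\subset\R^n$ satisfy Assumption~\ref{ass}. Fix $p,\varepsilon>0$, $k$ and $k_1<k_2$. Then, with probability tending to $1$,
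\begin{gather*}
c_{p,q}-\varepsilon\le\Rat_{k,n,p}(X_{K_n})\le c_{p,r}+\varepsilon,\\
v_{p,r}-\varepsilon\le\frac n{k_2-k_1}\bigl(1-\Rat_{k_1,k_2,p}(X_{K_n})\bigr)\le v_{p,q}+\varepsilon.
\end{gather*}
None of the four constants can be improved.
\end{cor}

For $p=2$, the Euclidean ball has the constant $c_{2,2}\approx0.530$. No sequence of $1$-symmetric convex bodies does worse than $\ee^{-\gamma}/\sqrt2\approx0.397$ or better than $\sqrt3/\ee\approx0.637$.

The limit theorems for $\Rat_{k,n,p}$ in \cite{FJP} do not distinguish the cone measure $\mu_q$ on the $\ell_q^n$-sphere from the normalized surface measure $\sigma_q$. In every dimension, however, the two are strictly ordered.

\begin{cor}\label{cor:surf}
Let $1\le k_1<k_2\le n$, $p>0$, $c\in(0,1)$ and $E=\{\Rat_{k_1,k_2,p}\ge c\}$. Then $\sigma_q(E)>\mu_q(E)$ if $1<q<2$, and $\sigma_q(E)<\mu_q(E)$ if $2<q<\infty$.
\end{cor}

\subsubsection{Fluctuations and counterexamples}

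The order $n^{-1/2}$ in the first limit of \eqref{eq:FJP} remains an upper bound for the fluctuations on every $1$-symmetric body. Gaussian limits, on the other hand, can fail.

\begin{thmalpha}\label{thm:C}
Let $p\in[1,\infty)$.
\begin{enumerate}
\item For every $1$-symmetric convex body $K\subset\R^n$ and all $1\le k_1<k_2\le n$,
\[
\V[\log\Rat_{k_1,k_2,p}(X_K)]\le\frac{4\,\Gamma(1+2p)}n.
\]
\item The bodies $K_n:=\B_p^n\cap\bigl(\frac{1+p}n\bigr)^{1/(2p)}\B_{2p}^n$ are $1$-symmetric and $p$-convex, and
\[
\sqrt n\Bigl(np\bigl(\Rat_{1,2,p}(X_{K_n})-1\bigr)+\frac p2\Bigr)\xrightarrow{\ \mathrm d\ }|Z|,\qquad Z\sim\mathcal N(0,\rho_p^2).
\]
\end{enumerate}
\end{thmalpha}

One might hope to replace permutation invariance in the lower bound of Theorem~\ref{thm:B} by isotropy, meaning that the covariance matrix of $X_K$ is a multiple of the identity. The probability that the reversal fails can then be larger by an exponential factor.

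\begin{prop}\label{prop:iso}
There are isotropic unconditional convex bodies $K_n\subset\R^n$ such that, for every $p>0$,
\[
\lim_{c\downarrow0}\frac{\prb[\Rat_{1,2,p}(X_{K_n})<c]}{\prb[\Rat_{1,2,p}(X_1)<c]}\ge\Bigl(\frac{\ee}{\sqrt6}+o(1)\Bigr)^n\quad\text{as }n\to\infty,\qquad\text{where }\frac{\ee}{\sqrt6}>1.1.
\]
\end{prop}

\subsubsection{Unitarily invariant norms}

For a square matrix $A$, let $s(A)$ be the vector of its singular values. The nuclear norm of $A$ is $\|s(A)\|_1$.

\begin{thmalpha}\label{thm:D}
Let $n\ge2$ and $\mathbb F\in\{\R,\mathbb C\}$. Let $A$ be uniform in the unit ball of a unitarily invariant norm on $\mathbb F^{n\times n}$, and let $A_1$ be uniform in the unit ball of the nuclear norm. Then $A$ and $A_1$ can be coupled so that, almost surely, $\tau(s(A_1))\le\tau(s(A))$ and
\[
\Rat_{k_1,k_2,p}(s(A_1))\le\Rat_{k_1,k_2,p}(s(A))\qquad\text{for all }1\le k_1<k_2\le n\text{ and }p>0.
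\]
\end{thmalpha}

In particular, $|\det A|^{1/n}/\|s(A)\|_p$ is stochastically smallest for the nuclear norm. For matrices we make no claim about equality cases or maximizers.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} collects background material and states two correlation inequalities. Section~\ref{sec:proofs} proves these first, then the theorems, and finally the corollaries.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $n\ge2$. Powers and absolute values of vectors are taken coordinatewise, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. A function of several variables is \emph{increasing} if it is non-decreasing in each of them. We put
\[
\Delta:=\Bigl\{y\in[0,\infty)^n:\sum_iy_i=1\Bigr\},\qquad\Omega:=\{y\in\Delta:y_1>\dots>y_n>0\},
\]
and we use the operators $D_{ij}:=\partial_i-\partial_j$ and $N:=\sum_iy_i\partial_i$.

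\subsection{Basics from majorization and stochastic orders}

For $y,y'\in\Delta$ write $y\prec y'$ if $y_1^*+\dots+y_j^*\le y_1'^*+\dots+y_j'^*$ for all $j$. A function $F$ is \emph{Schur-concave} if $y\prec y'$ implies $F(y)\ge F(y')$, and Schur-convex if $-F$ is Schur-concave. Symmetric convex functions are Schur-convex. A symmetric $C^1$ function on $\Delta$ is Schur-concave if and only if $D_{12}F\le0$ on $\{y_1\ge y_2\}$; see \cite[Chapter 3]{MOA}. For $y,y'\in\Delta$ with positive coordinates,
\begin{equation}\label{eq:starmaj}
\tau(y)\le\tau(y')\quad\Longrightarrow\quad y'\prec y,
\end{equation}
because $y_i^*/(y_1^*+\dots+y_j^*)$ is an increasing function of $\tau(y)$ whenever $i>j$.

\begin{prop}[Strassen \cite{Strassen}]\label{prop:strassen}
Let $T,T'$ be random vectors in $(-\infty,0]^{n-1}$ with $\E g(T)\le\E g(T')$ for all bounded, measurable, increasing $g$. Then they can be coupled so that $T\le T'$ almost surely.
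\end{prop}

\begin{prop}[Harris \cite{Harris}]\label{prop:harris}
Bounded, measurable, increasing functions of finitely many independent real random variables have non-negative covariance.
\end{prop}

Let $\mathcal G$ be the class of smooth, bounded, increasing functions $g$ on $\R^{n-1}$ with bounded gradient for which there is an $M$ such that, for each $j$, $\partial_jg(t)=0$ whenever $t_j\le-M$. Every bounded, measurable, increasing function on $(-\infty,0]^{n-1}$ is the almost everywhere limit of a uniformly bounded sequence in $\mathcal G$. To see this, project each argument onto $[-m,0]$, mollify at scale $1/m$, and let $m\to\infty$.

\subsection{Measures on symmetric convex bodies}

Let $\nu_a$, $a>0$, be the Dirichlet distribution on $\Delta$ with density proportional to $\prod_iy_i^{a-1}$. For $q\in[1,\infty]$, the direction of $|X_q|$ is distributed as that of a vector of independent copies of $\xi_q$ \cite{SZ}. For finite $q$ it follows that $|\theta|^q\sim\nu_{1/q}$ when $\theta\sim\mu_q$. By polar integration, if $K$ is unconditional, then $Y:=|X_K|^q/\|X_K\|_q^q$ has the density
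\begin{equation}\label{eq:F}
F_{K,q}(y)=\frac{\vol(\B_q^n)}{\vol(K)}\,\|y^{1/q}\|_K^{-n}
\end{equation}
with respect to $\nu_{1/q}$. Note that $\tau(Y)=q\,\tau(X_K)$. By \cite[Lemma 2]{NR}, the density $\dd\sigma_q/\dd\mu_q$ is proportional to $(\sum_i|\theta_i|^{2q-2})^{1/2}$.

The following inequality is used only in Theorem~\ref{thm:C}.

\begin{prop}[Klartag {\cite[Corollary 1.2 with $\ell=2$]{Klartag}}]\label{prop:klartag}
Let $K$ be an unconditional convex body, and let $f$ be locally Lipschitz and integrable on $K\cap(0,\infty)^n$. If $U$ is uniform on this set, then $\V[f(U)]\le4\sum_i\E[(U_i\,\partial_if(U))^2]$.
\end{prop}

By von Neumann's theorem, a unitarily invariant norm on $\mathbb F^{n\times n}$ has the form $\|s(\cdot)\|_K$ with $K$ $1$-symmetric. Let $\beta=\dim_\R\mathbb F\in\{1,2\}$. The image of Lebesgue measure under the ordered singular values has density proportional to
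\[
w_\beta(x):=\prod_ix_i^{\beta-1}\prod_{i<j}(x_i^2-x_j^2)^\beta;
\]
see \cite[Section 4.1]{AGZ}. Let $\omega_\beta$ be the probability measure on $\Omega$ with density proportional to $w_\beta$. If $A$ is uniform in $\{\|s(\cdot)\|_K\le1\}$, then polar integration shows that
\begin{equation}\label{eq:Fmat}
s(A)/\|s(A)\|_1\quad\text{has $\omega_\beta$-density proportional to}\quad\|y\|_K^{-\beta n^2}.
\end{equation}

\subsection{Two correlation inequalities}

In both propositions below, $G=g\circ\tau$ with $g$ bounded, measurable and increasing on $(-\infty,0]^{n-1}$. By \eqref{eq:starmaj}, this covers every continuous Schur-concave function on $\Delta$. It also covers all Maclaurin ratios (Lemma~\ref{lem:mono}).

\begin{prop}\label{prop:corr}
Let $a>0$, and let $F\colon\Delta\to\R$ be continuous and Schur-concave. Then $\cov_{\nu_a}(F,G)\ge0$. The inequality is strict unless $F$ or $G$ is $\nu_a$-almost surely constant.
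\end{prop}

\begin{prop}\label{prop:corrmat}
Let $\beta\in\{1,2\}$, and let $F\colon\Delta\to\R$ be Lipschitz and Schur-concave. Then $\cov_{\omega_\beta}(F,G)\ge0$.
\end{prop}

\begin{rem}
Deriving a correlation inequality from an order-preserving diffusion is a classical idea; see Herbst and Pitt \cite{HP} and Chen and Wang \cite{CW}, whose conditions for order preservation underlie Section~\ref{sec:mat}. Here two orders are involved: the diffusion has to preserve only majorization, while $G$ has to be monotone only in $\tau$. Preservation of Schur-concavity is known for related kernels, including multinomial \cite{Rinott}, Poisson and gamma \cite{PS}, and Gaussian ones \cite{Pinelis}. We prove the versions that we need.
\end{rem}

\section{Proofs}\label{sec:proofs}

Both correlation inequalities use the same operator. Let $w$ be a smooth positive weight on an open cone in $(0,\infty)^n$, homogeneous of degree $d-n$. Put $a_i:=1+y_i\partial_i\log w$, so that $\sum_ia_i=d$. On the intersection of the cone with $\Delta$, define
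\[
Lf:=\frac1w\sum_{i<j}D_{ij}(w\,y_iy_j\,D_{ij}f),\qquad
\Lambda(f,\tilde f):=\sum_{i<j}y_iy_j\,D_{ij}f\,D_{ij}\tilde f=\sum_iy_i\,\partial_if\,\partial_i\tilde f-Nf\,N\tilde f.
\]
These expressions involve only derivatives tangent to $\Delta$. Expanding and using $\sum_iy_i=1$ gives
\begin{align}
L&=\sum_{i<j}y_iy_jD_{ij}^2+\sum_ia_i(\partial_i-N)\label{eq:L1}\\
&=L_0-N(N-1)-dN,\qquad L_0:=\sum_i(y_i\partial_i^2+a_i\partial_i).\label{eq:L2}
\end{align}
Let $G=g\circ\tau$ with $g\in\mathcal G$, and write $g_j:=(\partial_jg)\circ\tau\ge0$ and $g_0=g_n=0$. On $\Omega$ we have $y_i\partial_iG=g_{i-1}-g_i$ and $NG=0$. Summation by parts yields
\begin{equation}\label{eq:key}
\Lambda(u,G)=-\sum_{j=1}^{n-1}g_j\,D_{j,j+1}u\qquad\text{on }\Omega.
\end{equation}
In particular, $\Lambda(u,G)\ge0$ on $\Omega$ whenever $u$ is $C^1$ and Schur-concave there.

\subsection{Proof of Proposition~\ref{prop:corr}}

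Take $w=\prod_iy_i^{a-1}$, so that $a_i=a$ and $d=na$. All covariances refer to $\nu_a$. Let $f$ be a polynomial, and let $G$ be either a polynomial or of the form $g\circ\tau$ with $g\in\mathcal G$. Then
\begin{equation}\label{eq:ibp}
-\int G\,Lf\,\dd\nu_a=\int\Lambda(f,G)\,\dd\nu_a.
\end{equation}
This follows by integrating by parts along the segments parallel to $\mathbf e_i-\mathbf e_j$. Indeed, $G$ is bounded and locally Lipschitz in the interior of $\Delta$, the function $y_iy_jD_{ij}G$ is bounded, and $w\,y_iy_j$ vanishes at both ends of each segment.

Let $H_m\subset L^2(\nu_a)$ be the space of polynomials of degree at most $m$ that are orthogonal to all polynomials of smaller degree. By \eqref{eq:L2} and the symmetry \eqref{eq:ibp}, $L$ acts on $H_m$ as multiplication by $-\lambda_m$, where $\lambda_m=m(m-1+na)$. Define $P_t$ as multiplication by $\ee^{-\lambda_mt}$ on $H_m$. These operators are contractions of $L^2(\nu_a)=\bigoplus_mH_m$ and commute with permutations of the coordinates.

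\medskip
\textit{Step 1: if $F$ is a Schur-concave polynomial, then so is $P_tF$.}
We have $D_{12}N=(N+1)D_{12}$ and $D_{12}L_0=(L_0+\partial_1+\partial_2)D_{12}$. Hence \eqref{eq:L2} gives
\[
D_{12}L=(L'-na)D_{12},
\]
where $L'$ is the operator \eqref{eq:L1} with coefficients $(a+1,a+1,a,\dots,a)$.

If a polynomial $v$ has a local maximum relative to $\Delta$ at $y$, then $L'v(y)\le0$. Indeed, when $y_iy_j>0$ one can move from $y$ in both directions $\pm(\mathbf e_i-\mathbf e_j)$, so that $D_{ij}^2v(y)\le0$. Moreover $(\partial_i-N)v(y)\le0$, since this is the derivative in the direction $\mathbf e_i-y$.

Now let $v(t,y):=D_{12}P_tF(y)$ on the compact set $[0,T]\times(\Delta\cap\{y_1\ge y_2\})$. We have $v\le0$ at $t=0$, and $v=0$ on $\{y_1=y_2\}$ by symmetry. A positive maximum of $v$ would therefore be attained at a point with $t>0$ and $y_1>y_2$. There,
\[
0\le\partial_tv=L'v-na\,v<0,
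\]
a contradiction. Thus $v\le0$, and $P_tF$ is Schur-concave.

\medskip
\textit{Step 2: for all $F$ and $G$ as in the proposition,}
\begin{equation}\label{eq:monot}
\cov(F,G)\ge\cov(P_tF,G),\qquad t\ge0.
\end{equation}
Suppose first that $F$ is a polynomial and $g\in\mathcal G$. By \eqref{eq:ibp}, the derivative in $t$ of the right-hand side is $-\int\Lambda(P_tF,G)\,\dd\nu_a$. The function $\Lambda(P_tF,G)$ is symmetric, and it is non-negative on $\Omega$ by Step~1 and \eqref{eq:key}. This proves \eqref{eq:monot} in this case.

Both sides of \eqref{eq:monot} are continuous in $F,G\in L^2(\nu_a)$. Since $\tau$ has an absolutely continuous law, we can pass from $\mathcal G$ to general $g$. A continuous $F$ is the uniform limit of its Bernstein polynomials $F_m(y)=\sum_{|\alpha|=m}\binom m\alpha y^\alpha F(\alpha/m)$, so it remains to check that these are Schur-concave (cf.\ \cite{Rinott}). They are symmetric, and
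\[
D_{12}F_m(y)=m\sum_{|\alpha|=m-1}\binom{m-1}\alpha y^\alpha\,\delta(\alpha),\qquad
\delta(\alpha):=F\Bigl(\frac{\alpha+\mathbf e_1}m\Bigr)-F\Bigl(\frac{\alpha+\mathbf e_2}m\Bigr).
\]
Let $\bar\alpha$ be $\alpha$ with its first two entries exchanged, so that $\delta(\bar\alpha)=-\delta(\alpha)$. If $\alpha_1\ge\alpha_2$ and $y_1\ge y_2$, then $\delta(\alpha)\le0$ and $y^\alpha\ge y^{\bar\alpha}$. Pairing $\alpha$ with $\bar\alpha$ gives $D_{12}F_m\le0$ on $\{y_1\ge y_2\}$, as required.

Letting $t\to\infty$ in \eqref{eq:monot} yields $\cov(F,G)\ge0$.

\medskip
\textit{Step 3: strictness.}
Let $h(y):=-\sum_iy_i^2$. On $\Delta$, the symmetric polynomials of degree at most $1$ are constant, and those of degree at most $2$ are spanned by $1$ and $h$. Hence the symmetric part of $H_1$ is trivial, and that of $H_2$ is spanned by $h-\int h\,\dd\nu_a$. Since $F$ and $G$ are symmetric,
\begin{equation}\label{eq:limit}
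\lim_{t\to\infty}\ee^{\lambda_2t}\cov(P_tF,G)=\frac{\cov(h,F)\cov(h,G)}{\cov(h,h)}.
\end{equation}
For $g\in\mathcal G$, formulas \eqref{eq:key} and \eqref{eq:ibp} give
\[
\lambda_2\cov(h,G)=2\sum_{j=1}^{n-1}\int(y_j^*-y_{j+1}^*)\,g_j\,\dd\nu_a=\sum_{j=1}^{n-1}\int_{(-\infty,0)^{n-1}}\kappa_j(t)\,\partial_jg(t)\,\dd t,
\]
with continuous, strictly positive functions $\kappa_j$ that do not depend on $g$. Suppose that a general $G$ satisfies $\cov(h,G)=0$, and approximate $g$ by functions in $\mathcal G$. Their partial derivatives are non-negative, so by the last display they tend to zero in $L^1_{\mathrm{loc}}((-\infty,0)^{n-1})$. Thus $g$ is almost everywhere constant.

Consequently $\cov(h,G)>0$ unless $G$ is almost surely constant. By \eqref{eq:starmaj}, the same applies to $F$. If neither is constant, then \eqref{eq:limit} shows that $\cov(P_tF,G)>0$ for large $t$, and \eqref{eq:monot} completes the proof. \qed

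\subsection{Proof of Proposition~\ref{prop:corrmat}}\label{sec:mat}

Take $w=w_\beta$ on the cone over $\Omega$. Then $d=\beta n^2$ and
\[
a_i=\beta+2\beta\sum_{j\ne i}\frac{y_i^2}{y_i^2-y_j^2}=\beta+\beta y_i(\eta_i+\chi_i),\qquad
\eta_i:=\sum_{j\ne i}\frac1{y_i-y_j},\quad\chi_i:=\sum_{j\ne i}\frac1{y_i+y_j}.
\]
The operator $L$ no longer preserves polynomials, so we work with its resolvent.

\medskip
\textit{Step 1: a Lyapunov function.}
Let $W:=-\log\prod_iy_i-\log\prod_{i<j}(y_i-y_j)$. This function is non-negative on $\Omega$ and has compact sublevel sets there. We claim that $LW\le C$ for a constant $C\ge0$. Since $NW$ is constant, by \eqref{eq:L2} it suffices to show that $L_0W\le0$. As $\sum_i\eta_i=0$,
\[
L_0\log\prod_iy_i=\sum_i\frac{a_i-1}{y_i}=\sum_i\Bigl(\frac{\beta-1}{y_i}+\beta\chi_i\Bigr)\ge0.
\]
Next, $\sum_iy_i\eta_i^2=\sum_{i\ne j}y_i/(y_i-y_j)^2$, because for distinct $i,j,l$ the cyclic sum of $y_i/((y_i-y_j)(y_i-y_l))$ vanishes. Therefore
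\[
L_0\log\prod_{i<j}(y_i-y_j)=-\sum_{i\ne j}\frac{y_i}{(y_i-y_j)^2}+\sum_ia_i\eta_i
=(\beta-1)\sum_iy_i\eta_i^2+\beta\sum_{i<j}\frac{y_i\chi_i-y_j\chi_j}{y_i-y_j}.
\]
This is non-negative, since $y_i\chi_i+\frac12$ is the value at $y_i$ of the increasing function $z\mapsto\sum_{l=1}^nz/(z+y_l)$. The claim follows.

\medskip
\textit{Step 2: the operator in partial sums.}
We use the coordinates $s_i:=y_1+\dots+y_i$, $1\le i\le n-1$, in which $\Omega$ is an open convex subset of $\R^{n-1}$. Majorization becomes the order $s\le s'$, and $\partial_{s_j}=D_{j,j+1}$. By \eqref{eq:L1},
\[
L=\sum_{i,j=1}^{n-1}\bigl(\min(s_i,s_j)-s_is_j\bigr)\partial_{s_i}\partial_{s_j}+\sum_{i=1}^{n-1}b_i\,\partial_{s_i},
\]
where
\[
b_i=\sum_{l\le i}(a_l-dy_l)=\beta i^2-ds_i+2\beta\sum_{l\le i<m}\varphi(y_l,y_m),\qquad\varphi(x,z):=\frac{x^2}{x^2-z^2}=\sum_{k\ge0}\Bigl(\frac zx\Bigr)^{2k}.
\]
On $\{x>z>0\}$ the function $\varphi$ is convex in each variable separately. If $j\ne i$, then $j$ and $j+1$ are either both at most $i$ or both greater than $i$. As $y_j>y_{j+1}$, it follows that $\partial_{s_j}b_i\ge0$. Integrating along a segment, we obtain for $s,s'\in\Omega$
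\begin{equation}\label{eq:drift}
s\le s',\quad s_i=s_i'\quad\Longrightarrow\quad b_i(s)\le b_i(s').
\end{equation}

\medskip
\textit{Step 3: the resolvent.}
Let $\mathcal E(f,\tilde f):=\int\Lambda(f,\tilde f)\,\dd\omega_\beta$, with domain
\[
\mathcal D:=\{f\in L^2(\omega_\beta)\cap H^1_{\mathrm{loc}}(\Omega):\mathcal E(f,f)<\infty\}.
\]
This form is densely defined, and it is closed because $\Lambda$ is uniformly elliptic on compact subsets of $\Omega$. Its kernel consists of the constants. For $\lambda>0$, let $u_\lambda\in\mathcal D$ be the unique minimizer of $\mathcal E(u,u)+\lambda\|u-F/\lambda\|^2_{L^2(\omega_\beta)}$. Truncation shows that $|u_\lambda|\le\|F\|_\infty/\lambda$. The minimizer satisfies
\begin{equation}\label{eq:res}
\int(F-\lambda u_\lambda)f\,\dd\omega_\beta=\mathcal E(u_\lambda,f),\qquad f\in\mathcal D.
\end{equation}
Since $F$ is Lipschitz, interior elliptic regularity gives $u_\lambda\in C^2(\Omega)$ and $\lambda u_\lambda-Lu_\lambda=F$. By the spectral theorem, $\lambda u_\lambda\to\int F\,\dd\omega_\beta$ in $L^2(\omega_\beta)$ as $\lambda\downarrow0$.

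\medskip
\textit{Step 4: $u:=u_\lambda$ is Schur-concave on $\Omega$.}
For $\varepsilon>0$ consider
\[
\Psi(s,s'):=u(s')-u(s)-\varepsilon W(s)-\varepsilon W(s')\quad\text{on}\quad\mathcal M:=\{(s,s')\in\Omega^2:s\le s'\}.
\]
Since $u$ is bounded and $W$ has compact sublevel sets, $\Psi$ attains its maximum on $\mathcal M$, say at $(s,s')$. Let $\zeta$ be a Brownian bridge on $[0,1]$, whose covariance is $\min(x,z)-xz$, and put
\[
V:=\bigl((\zeta(s_i))_i,(\zeta(s_i'))_i\bigr),\qquad b:=\bigl((b_i(s))_i,(b_i(s'))_i\bigr).
\]
If $s_i=s_i'$, then $\zeta(s_i)=\zeta(s_i')$. Hence, for every realization, $(s,s')+tV\in\mathcal M$ for small $|t|$, and so $\langle\nabla^2\Psi\,V,V\rangle\le0$ at $(s,s')$. By \eqref{eq:drift}, $(s,s')+tb\in\mathcal M$ for small $t\ge0$, and so $\langle\nabla\Psi,b\rangle\le0$.

We take the expectation of the first inequality and add the second. Since $\Psi$ has no mixed derivatives in $s$ and $s'$, the result is
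\[
Lu(s')-Lu(s)\le\varepsilon\bigl(LW(s)+LW(s')\bigr)\le2C\varepsilon.
\]
As $F(s')\le F(s)$, the equation $\lambda u=F+Lu$ now gives $u(s')-u(s)\le2C\varepsilon/\lambda$. Thus $\Psi\le2C\varepsilon/\lambda$ on all of $\mathcal M$. Letting $\varepsilon\downarrow0$ proves the assertion.

\medskip
\textit{Step 5: conclusion.}
By approximation we may assume that $g\in\mathcal G$. Since $g_j$ is bounded and vanishes unless $y_{j+1}\ge\ee^{-M}y_j$, there is a constant $C_g$ with
\[
\Lambda(G,G)=\sum_{i=1}^n\frac{(g_{i-1}-g_i)^2}{y_i}\le\frac{C_g}{y_{n-1}}.
\]
Also $w_\beta\le y_{n-1}^2-y_n^2\le y_{n-1}$ on $\Omega$, and hence $G\in\mathcal D$. By \eqref{eq:res}, \eqref{eq:key} and Step~4, we have $\int(F-\lambda u_\lambda)G\,\dd\omega_\beta\ge0$. It remains to let $\lambda\downarrow0$. \qed

\subsection{Proofs of Theorems~\ref{thm:A}, \ref{thm:B} and \ref{thm:D}}

For $t\in(-\infty,0]^{n-1}$, let $x(t)$ be the vector with coordinates $x_i(t)=\exp(t_1+\dots+t_{i-1})$, so that $\tau(x(t))=t$. The first part of the next lemma is, in other notation, a theorem of Yu \cite{Yu} on inclusion probabilities in rejective sampling. We repeat his short argument.

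\begin{lem}\label{lem:mono}
Let $p>0$ and $\pi_i^{(k)}(x):=x_i\partial_i\log S_{k,p}(x)$.
\begin{enumerate}
\item If $x_1>\dots>x_n>0$, then $\pi^{(k)}$ is a probability vector with non-increasing entries, and for $1\le j\le n-1$ the sum $\sum_{i>j}\pi_i^{(k)}$ is strictly increasing in $k$.
\item For $k_1<k_2$ we have $\Rat_{k_1,k_2,p}=R\circ\tau$, where $R$ is continuous and increasing on $(-\infty,0]^{n-1}$. On $(-\infty,0)^{n-1}$, the function $R$ has positive partial derivatives and takes every value in $(0,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $z=x^p$, and let $z_{-i}$ be $z$ without its $i$th entry. Then $\pi_i^{(k)}=z_ie_{k-1}(z_{-i})/(ke_k(z))$, and these numbers sum to $1$. Fix $i<j$. Let $\epsilon_l$ be the $l$th elementary symmetric polynomial of the other $n-2$ entries, with $\epsilon_0=1$ and $\epsilon_{-1}=\epsilon_{n-1}=0$. Then
\[
z_ie_{k-1}(z_{-i})-z_je_{k-1}(z_{-j})=(z_i-z_j)\epsilon_{k-1}\ge0,
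\]
and, for $1\le k\le n-1$, Newton's inequality gives
\[
e_k(z_{-j})e_{k-1}(z_{-i})-e_k(z_{-i})e_{k-1}(z_{-j})=(z_i-z_j)(\epsilon_{k-1}^2-\epsilon_k\epsilon_{k-2})>0.
\]
So $\pi_i^{(k+1)}/\pi_i^{(k)}$ is strictly increasing in $i$, which implies the first part.

For the second part, put $R(t):=\Rat_{k_1,k_2,p}(x(t))$. On the open orthant,
\[
\partial_j\log R=\sum_{i>j}\bigl(\pi_i^{(k_2)}-\pi_i^{(k_1)}\bigr)>0.
\]
Finally, $R(t)\to1$ as $t\to0$, and $R(t)\to0$ as $t_{k_1}\to-\infty$ with the other variables fixed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $g$ be bounded, measurable and increasing. The function $y\mapsto\|y^{1/q}\|_K^q$ is positive, symmetric and convex on $\Delta$. The density $F_{K,q}$ in \eqref{eq:F} is a positive multiple of a negative power of it, so it is continuous and Schur-concave. Proposition~\ref{prop:corr} gives
\begin{equation}\label{eq:cmpq}
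\E g(\tau(X_K))-\E g(\tau(X_q))=\cov_{\nu_{1/q}}\bigl(F_{K,q},\,g(\tau/q)\bigr)\ge0.
\end{equation}
If $r<\infty$, then $-F_{K,r}$ is Schur-concave, and in the same way $\E g(\tau(X_K))\le\E g(\tau(X_r))$.

Now let $r=\infty$, and assume only that $K$ is unconditional. In the coordinates $x=m\cdot x(t)$, Lebesgue measure on $\{x_1>\dots>x_n>0\}$ equals $m^{n-1}\exp(\sum_j(n-j)t_j)\,\dd m\,\dd t$. Hence $T:=\tau(X_\infty)$ has independent coordinates, each with a positive density on $(-\infty,0)$. The density of $\tau(X_K)$ with respect to the law of $T$ is
\[
\Phi(t)=\frac{2^n}{n!\vol(K)}\sum_\sigma\bigl\|(x_{\sigma(i)}(t))_{i=1}^n\bigr\|_K^{-n},
\]
where $\sigma$ runs over all permutations. An unconditional norm is increasing on $[0,\infty)^n$. So $-\Phi$ is increasing, and it is also bounded and continuous. Proposition~\ref{prop:harris} gives
\begin{equation}\label{eq:cmpinf}
\E g(\tau(X_K))-\E g(\tau(X_\infty))=\cov(\Phi(T),g(T))\le0.
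\end{equation}

Proposition~\ref{prop:strassen} provides an ordered coupling of $\tau(X_q)$ with $\tau(X_K)$, and one of $\tau(X_K)$ with $\tau(X_r)$. We glue them along their common marginal, and then sample each point from its conditional law given $\tau$. Lemma~\ref{lem:mono} yields the inequalities for the Maclaurin ratios.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Only strictness remains to be shown. Let $g:=\mathbf 1_{\{R\ge c\}}$ with $R$ from Lemma~\ref{lem:mono}. This function is increasing and not almost everywhere constant. The density $F_{K,q}$ is constant only if $K$ is a dilate of $\B_q^n$. For every other $K$, inequality \eqref{eq:cmpq} is strict by Proposition~\ref{prop:corr}. The same argument applies to finite $r$.

Let $r=\infty$. Each term in the sum defining $\Phi$ is smallest at $t=0$. So if $\Phi$ is constant, then $\|x\|_K=\|(1,\dots,1)\|_K\|x\|_\infty$ for all $x$, and $K$ is a dilate of the cube. Otherwise, by continuity and monotonicity, there is a $j$ for which $\bar\Phi(z):=\E[\Phi(T)\mid T_j=z]$ is continuous, non-increasing and not constant.

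Put $\bar g(z):=\E[g(T)\mid T_j=z]$, and choose $t\in(-\infty,0)^{n-1}$ with $R(t)=c$. Since $R$ is continuous and strictly increasing in its $j$th variable, $\bar g(z)<\bar g(z')$ whenever $z<t_j<z'<0$. Applying Proposition~\ref{prop:harris} conditionally on $T_j$, we get
\[
\cov(\Phi(T),g(T))\le\cov(\bar\Phi(T_j),\bar g(T_j))<0.
\]
The last inequality holds because the two functions of $T_j$ are monotone in opposite directions and neither is almost surely constant. Thus \eqref{eq:cmpinf} is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
The density in \eqref{eq:Fmat} is Lipschitz and Schur-concave on $\Delta$, and it is constant for the nuclear norm. By Proposition~\ref{prop:corrmat}, $\E g(\tau(s(A_1)))\le\E g(\tau(s(A)))$ for all bounded, measurable, increasing $g$. We conclude with Proposition~\ref{prop:strassen} and Lemma~\ref{lem:mono} as before.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:C} and Proposition~\ref{prop:iso}}

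Both proofs use the identity
\begin{equation}\label{eq:Q}
Q(x):=\frac{\sum_i|x_i|^{2p}}{(\sum_i|x_i|^p)^2}=1-\frac{n-1}n\,\Rat_{1,2,p}(x)^{2p}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
1. For $k\le l$, Lemma~\ref{lem:mono} and summation by parts give $\langle\pi^{(l)},\pi^{(k)}-\pi^{(l)}\rangle\ge0$. Equivalently,
\[
\|\pi^{(k)}-\pi^{(l)}\|_2^2\le\|\pi^{(k)}\|_2^2-\|\pi^{(l)}\|_2^2.
\]
Applying this twice, we get $\|\pi^{(k_1)}-\pi^{(k_2)}\|_2^2\le\|\pi^{(k_1)}\|_2^2\le\|\pi^{(1)}\|_2^2=Q$. The function $\log\Rat_{k_1,k_2,p}$ lies between $\log(x_n^*/x_1^*)$ and $0$, so it is integrable on $K$. Proposition~\ref{prop:klartag}, identity \eqref{eq:Q} and Theorem~\ref{thm:A} yield
\[
\V[\log\Rat_{k_1,k_2,p}(X_K)]\le4\,\E Q(X_K)\le4\,\E Q(X_1)=4\int Q\,\dd\nu_1.
\]
On $\Delta$ we have $\sum_iy_i^p\ge n^{1-p}$. Moreover, $\Gamma(n+2p)/\Gamma(n)\ge n^{2p}$ by Jensen's inequality for a gamma variable. Thus
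\[
\int Q\,\dd\nu_1\le n^{2p-1}\int y_1^{2p}\,\dd\nu_1=n^{2p-1}\,\frac{\Gamma(1+2p)\Gamma(n)}{\Gamma(n+2p)}\le\frac{\Gamma(1+2p)}n.
\]

2. The function $\|y^{1/p}\|_{K_n}^p=\max\{\|y\|_1,\sqrt{n/(1+p)}\,\|y\|_2\}$ is convex, so $K_n$ is $p$-convex. By \eqref{eq:F}, the law of the direction of $X_{K_n}$ has, with respect to that of $X_p$, a density proportional to
\[
f_n:=\min\Bigl\{1,\Bigl(\frac{nQ}{1+p}\Bigr)^{-n/(2p)}\Bigr\}.
\]
Let $Z_n:=\sqrt n\bigl(np(\Rat_{1,2,p}-1)+\frac p2\bigr)$, regarded as a function of $x$. By \eqref{eq:Q}, uniformly for bounded $Z_n$,
\[
nQ=1+p-\frac{2Z_n}{\sqrt n}+O\Bigl(\frac1n\Bigr).
\]
So for each $\varepsilon\in(0,1)$, the function $f_n$ tends uniformly to $1$ on $\{\varepsilon\le Z_n\le1/\varepsilon\}$ and to $0$ on $\{-1/\varepsilon\le Z_n\le-\varepsilon\}$. By \eqref{eq:FJP}, $Z_n(X_p)$ converges in distribution to $Z$. Since $0\le f_n\le1$, every bounded continuous function $\psi$ satisfies
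\[
\E\psi(Z_n(X_{K_n}))=\frac{\E[\psi(Z_n(X_p))f_n(X_p)]}{\E f_n(X_p)}\longrightarrow\frac{\E[\psi(Z)\mathbf 1_{\{Z>0\}}]}{1/2}=\E\psi(|Z|).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
Take the double cone over a cube,
\[
K_n:=\Bigl\{x\in\R^n:\frac{|x_1|}\ell+\max_{i\ge2}|x_i|\le1\Bigr\},\qquad\ell:=\sqrt{n(n+1)/6}.
\]
Its volume is $2^n\ell/n$. Under the uniform distribution, $|x_1|/\ell$ has density $n(1-z)^{n-1}$ on $[0,1]$. The first coordinate therefore has variance $2\ell^2/((n+1)(n+2))$, and each of the others has variance $n/(3(n+2))$. These numbers agree, so $K_n$ is isotropic.

By \eqref{eq:Q}, the permutation-invariant sets $\{y\in\Delta:\Rat_{1,2,p}(y)<c\}$ shrink to the vertices of $\Delta$ as $c\downarrow0$. By \eqref{eq:F} and Stirling's formula, the limit in the proposition equals
\[
\frac1n\sum_{i=1}^nF_{K_n,1}(\mathbf e_i)\ge\frac1nF_{K_n,1}(\mathbf e_1)=\frac{\ell^{\,n-1}}{n!}=\Bigl(\frac\ee{\sqrt6}+o(1)\Bigr)^n.\qedhere
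\]
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
By Theorem~\ref{thm:A}, it suffices to show for each $q\in[1,\infty]$ that, in probability,
\[
\Rat_{k,n,p}(X_q)\to c_{p,q}\qquad\text{and}\qquad\frac n{k_2-k_1}\bigl(1-\Rat_{k_1,k_2,p}(X_q)\bigr)\to v_{p,q}.
\]
This also proves optimality, since $\B_q^n$ and $\B_r^n$ both satisfy Assumption~\ref{ass}. These limits are contained in the results of \cite{FJP} for independent coordinates; we give a direct argument.

By homogeneity, we may replace $|X_q|^p$ by a vector $z$ of independent copies of $\xi_q^p$. The power sums $M_m:=\sum_iz_i^m$ satisfy $M_m/n\to\E\xi_q^{mp}$ almost surely. For fixed $k$, Newton's identities then give $k!\,e_k(z)=M_1^k-\binom k2M_2M_1^{k-2}+O(n^{k-2})$. Hence, almost surely,
\[
\Bigl(\frac{S_{k,p}}{S_{1,p}}\Bigr)^{kp}=1-\binom k2\Bigl(\frac{M_2}{M_1^2}-\frac1n\Bigr)+O(n^{-2}),
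\qquad\text{so}\qquad
\frac{S_{k,p}}{S_{1,p}}=1-\frac{(k-1)v_{p,q}+o(1)}n.
\]
The second limit follows. So does the first, because $S_{n,p}/S_{1,p}\to c_{p,q}$ by the law of large numbers.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:surf}]
If $\theta\sim\sigma_q$, then $|\theta|^q$ has a $\nu_{1/q}$-density $F$ proportional to $(\sum_iy_i^{2-2/q})^{1/2}$. For the values of $q$ in question, $F$ is continuous and not constant. It is Schur-concave if $1<q<2$ and Schur-convex if $q>2$. With $R$ from Lemma~\ref{lem:mono},
\[
\sigma_q(E)-\mu_q(E)=\cov_{\nu_{1/q}}\bigl(F,\mathbf 1_{\{R(\tau/q)\ge c\}}\bigr),
\]
and the strict form of Proposition~\ref{prop:corr}, applied to $F$ or to $-F$, gives the claim.
\end{proof}

\end{document}
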